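\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Open Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\overline{\mathcal{R}}_T}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\Ss}{S^\star}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Best of Both Worlds Bounds for Multi-Player Bandits\\ without Collision Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give the first best-of-both-worlds algorithm for multi-player bandits, in which $m$ players share $K$ arms and colliding players receive nothing. The players have no collision information, no shared randomness and no communication channel. Against an oblivious adversary the regret is $\mathrm{poly}(K)\sqrt T\log T$. In the stochastically constrained regime the same algorithm has regret $\cO(\sum_i\log(T)/\Delta_i)$, the order achieved by a centralized learner, plus $\mathrm{poly}(K)\log(K/\Dm)\log T$ and a term independent of $T$. The best previous guarantee in this regime was the worst-case bound of Gan~\cite{gan}, which grows as $\sqrt T\log^2T$. Our bound also tolerates corruption of the rewards. The analysis follows an idea of Amir, Azov, Koren and Livni~\cite{amir} for bandits with switching costs: every reassignment of the players is a costly switch, and the number of switches is bounded by the regret itself.
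\end{abstract}

\section{Introduction}

The multi-player bandit problem is a basic model of decentralized learning, motivated by radios that share a set of channels~\cite{liu,rosenski}. In each of $T$ rounds, each of $m$ players picks one of $K$ arms. A player who is alone on an arm collects its reward, and players who collide collect zero. Each player sees only what it collected, so it cannot tell a collision from a bad arm. The team competes with the best fixed set of $m$ arms.

The problem has been studied in two separate regimes. For i.i.d.\ rewards, a line of work~\cite{sic,lugosi,huang} led to logarithmic regret with the same main term as in the centralized problem. For adversarial rewards, sublinear regret was obtained first with collision information~\cite{alatur,blps} and then without it~\cite{blps,shi}. Gan~\cite{gan} recently reached $\tilde\cO(\sqrt T)$. The algorithms of the first kind discard arms for good and communicate over arms that are assumed to stay reliable. Those of the second kind are tuned for the worst case and come with no gap-dependent guarantee.

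A single learner does not have to choose between the regimes. \emph{Best-of-both-worlds} algorithms are near-optimal in both~\cite{bs,zs}, also when $m$ arms are played per round~\cite{zlw}. Their regret stays logarithmic in the \emph{stochastically constrained} regime~\cite{wl}, where the means drift arbitrarily and only the gaps persist. To our knowledge, no such result is known for multi-player bandits, even with collision information and shared randomness.

The obstacle is the cost of coordination. The players must always be ready to move to new arms, and on easy instances they must pay almost nothing for this readiness. Bandits with switching costs present a similar tension~\cite{dekel,rouyer}. Amir et al.~\cite{amir} resolved it by observing that every switch involves a suboptimal action, so that the number of switches is $\cO(1+\text{regret}/\Dm)$. They also used the fact that switching cost, unlike regret, is visible to the learner and can be capped by a counter. Their rates are $T^{2/3}$ and $\log(T)/\Dm^2$, and they show that this is essentially optimal when every switch is charged.

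In this work we use these two observations to settle the multi-player question. Only one player, the leader, needs to switch often, and its switches are free. The other players are reassigned rarely. The number of reassignments is bounded by the regret, and the cost of each is capped by counters that the players observe. This yields the rates $\sqrt T$ and $\log(T)/\Delta_i$ with a single algorithm.

\section{Setup and Background}

Let $2\le m<K<T$. As in~\cite{blps,gan}, the players know $m,K,T$ and carry labels $0,\dots,m-1$. Player $0$ is the \emph{leader} and the others are \emph{followers}. Reward vectors $g_1,\dots,g_T\in[0,1]^K$ are generated independently of the players' randomness. In round $t$ player $j$ picks an arm $I_t^j$, and receives and observes
\[
  Y_t^j=g_{t,I_t^j}\,\one\{I_t^{j'}\ne I_t^j\text{ for all }j'\ne j\}.
\]
Its choice depends only on its own past observations and its private randomness. We write $g_t(S)=\sum_{i\in S}g_{t,i}$ and $G_t=g_t([K])$. The \emph{pseudo-regret} is
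\[
  \Reg=\max_{|S|=m}\E\sum_{t=1}^T\Big(g_t(S)-\sum_jY_t^j\Big).
\]
The notation $\cO(\cdot)$ hides universal constants. We write $a\lesssim b$ for $a\le \mathrm{poly}(K)\,b$, with a universal polynomial.

\paragraph{Adversarial (oblivious) regime:}
The sequence $g_1,\dots,g_T$ is arbitrary and is chosen with knowledge of the algorithm. Obliviousness cannot be dropped, since an adaptive adversary can force linear regret when there is no shared randomness~\cite{blps}.

\paragraph{Stochastically constrained regime with corruption $C$:}
There are an $m$-set $\Ss$, gaps $\Delta_i\in(0,1]$ for $i\notin\Ss$, and numbers $c_t\ge0$ determined by $g_1,\dots,g_{t-1}$, such that $\E\sum_tc_t\le C$ and
\begin{equation}\label{eq:sc}
  \E[g_{t,i'}-g_{t,i}\mid g_1,\dots,g_{t-1}]\ge\Delta_i-c_t
  \qquad\text{for all } i'\in\Ss,\ i\notin\Ss .
\end{equation}
We let $\Dm=\min_i\Delta_i$. The case $C=0$ contains the stochastically constrained regime of~\cite{wl} for oblivious environments. In particular it contains i.i.d.\ rewards with a unique best $m$-set, where $\Delta_i$ is the gap between arm $i$ and the $m$-th best arm. The players know neither the regime, nor the gaps, nor $C$.

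\subsection{Known bounds}

In the adversarial regime, Gan~\cite[Thm 1]{gan} obtains
\begin{equation}\label{eq:gan}
  \Reg=\cO\big(m^{3/2}\sqrt{KT}\log^2T\big).
\end{equation}
For i.i.d.\ Bernoulli rewards, a different algorithm of Huang, Combes and Trinh~\cite{huang}, which needs neither labels nor knowledge of $m$, obtains
\begin{equation}\label{eq:huang}
  \Reg=\cO\Big(\sum_{i\notin\Ss}\frac{\log T}{\Delta_i}+mK^2\log T+m^2K\log^2(1/\Dm)\log T\Big).
\end{equation}
Even a centralized learner suffers $\Omega(\sqrt{mKT})$ in the worst case when $K\ge2m$~\cite{abl}. If it is consistent, it suffers $\Omega(\sum_{i\notin\Ss}\log(T)/\Delta_i)$ asymptotically on Bernoulli instances whose means are bounded away from $0$ and $1$~\cite{avw}.

\section{Main results}

\begin{theorem}\label{thm:main}
The algorithm ``Lead and Ring'' of Section~\ref{sec:alg} uses neither collision information nor shared randomness, and has both of the following guarantees.
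\begin{itemize}[leftmargin=*]
\item Against every oblivious adversary,
\begin{equation}\label{eq:adv}
  \Reg=\cO\big(m^3K\sqrt T\log T+mK^3\log^2T\big).
\end{equation}
\item Under condition~\eqref{eq:sc},
\begin{equation}\label{eq:sto}
  \Reg\le\cO\Big(\sum_{i\notin\Ss}\frac{\log T}{\Delta_i}\Big)
  +\mathrm{poly}(K)\Big(\log\frac K{\Dm}\,\log T+\frac{\log^2(K/\Dm)}{\Dm}+\sqrt{\frac C{\Dm}}\,\log T\Big).
\end{equation}
\end{itemize}
\end{theorem}

Let us compare these with the known bounds. For drifting or corrupted rewards we know of no earlier guarantee better than~\eqref{eq:gan}. For fixed gaps and fixed $C$, bound~\eqref{eq:sto} therefore reduces the dependence on the horizon from $\sqrt T\log^2T$ to $\log T$.

For i.i.d.\ rewards, \eqref{eq:sto} has the same main term as~\eqref{eq:huang} and as the centralized lower bound, with no factor of $m$ or $K$. As in~\eqref{eq:huang}, the rest of the coefficient of $\log T$ depends on the gap only logarithmically. Robustness costs a larger polynomial in $K$ and an additive term that does not depend on $T$.

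In the adversarial regime, \eqref{eq:adv} is optimal in $T$ up to one logarithm and saves a factor $\log T$ over~\eqref{eq:gan}. Its dependence on $m$ and $K$ is worse than that of~\eqref{eq:gan}.

\section{Algorithm}\label{sec:alg}

A player who receives reward $r$ declares a \emph{success} with probability $r$ and uses only this bit. This amounts to replacing each $g_{t,i}$ by an independent Bernoulli variable with that mean, which preserves the pseudo-regret and condition~\eqref{eq:sc}. From now on $g_t\in\{0,1\}^K$.

The algorithm begins with a start-up, given in Appendix~\ref{app}, in which the players agree on a seed. Each player then \emph{joins} the main routine at the beginning of a block, and different players may join at different blocks. Here we describe the main routine.

\paragraph{Schedule.}
Block $k\ge1$ consists of the rounds $k^2\le t<(k+1)^2$ with $t\le T$. Epoch $e\ge0$ consists of the blocks with $2^{2^e}\le k+1<2^{2^{e+1}}$. For a block in epoch $e$ we set
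\[
  n_k=\lceil(m+2)\log_2K\rceil+2^{e+3}=\cO(m\log K+\log k).
\]
For each round the seed supplies the following independent uniform variables: a type, which is \emph{work} or \emph{signal}; offsets $r_t\in\mathbb Z_m$ and $s_t\in\mathbb Z_K$; a follower $j_t$; a bit $b_t$; and a vector $a_t\in\{0,1\}^K$. The \emph{seat} of player $j$ in a set $S=\{i_0<\dots<i_{m-1}\}$ is the arm $i_{(j+r_t)\bmod m}$. Its \emph{post} is the arm $1+((j+s_t)\bmod K)$. The \emph{parity} of $S$ is $\chi_t(S)=\sum_{i\in S}a_{t,i}\bmod2$.

\paragraph{Learner.}
Let $\cP=\{x\in[0,1]^K:\sum_ix_i=m\}$. This is the convex hull of the indicators $\one_S$ of $m$-sets, so each of its points is the vector of marginals of a random $m$-set. Put
\[
  \alpha=\frac1{4m},\qquad\rho=\frac\alpha K,\qquad\gamma=128m^2K,\qquad\beta_t=\sqrt t+\gamma\log K .
\]
From its loss estimates $\hat\ell_s$, the leader computes
\[
  x_t=\arg\min_{x\in\cP}\Big\{\sum_{s<t}\ip{\hat\ell_s}x+\beta_t\psi(x)\Big\},\qquad
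  \psi(x)=\sum_if(x_i),\qquad f(v)=-4\sqrt v-\gamma H(v),
\]
where $H(v)=-v\log v-(1-v)\log(1-v)$. We set $\hat\ell_t=0$ whenever Algorithm~\ref{alg:lead} does not define it, in particular before the leader joins. The followers track a stale, rounded version of $x_t$, which the next lemma provides.

\begin{lemma}\label{lem:plan}
For each $z\in\cP$ there is a point $y=\mathrm{Plan}(z)\in\cP$ such that every $x\in\cP$ with $\|x-z\|_\infty\le\rho$ satisfies
\begin{equation}\label{eq:adm}
  x_i\ge(1-\alpha)y_i\quad\text{and}\quad1-x_i\ge(1-\alpha)(1-y_i)\qquad\text{for all }i .
\end{equation}
Moreover, we may take $\mathrm{Plan}(z)=\one_S$ whenever $\|z-\one_S\|_\infty\le2\alpha/3$ for an $m$-set $S$, and we do so.
\end{lemma}

At the start of block $k$, whether or not it has joined, the leader sets $y_{k+1}=\mathrm{Plan}(x_{k^2})$ and privately draws an $m$-set $S_{k+1}$ with marginals $y_{k+1}$. It draws $S_1$ in the same way from $y_1=y_2$. For $t$ in block $k$ it defines $p_t$ and $u_t$ by
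\begin{equation}\label{eq:split}
  x_t=(1-2\alpha)y_k+p_t,\qquad u_t=2m\,p_t .
\end{equation}
Lemma~\ref{lem:move} shows that $u_t\in\cP$.

\begin{algorithm}[t]
\caption{Lead and Ring: the leader in block $k$}\label{alg:lead}
\begin{algorithmic}[1]
\State Start \emph{sending} if this is the first block since joining, or the first block of an epoch, or $S_k\ne S_{k-1}$, or sending was unfinished at the end of block $k-1$.
\State Start \emph{ringing} if $S_{k+1}\ne S_k$. Both activities and their counts are local to the block.
\For{each round $t$ of the block}
  \If{$t$ is a signal round}
    \State If ringing and $b_t=1$, play the seat of $j_t$ in $S_k$. Otherwise play own seat in $S_k$.
    \State Count successes with $b_t=0$ obtained while not sending. Stop ringing at $6mn_k$.
  \ElsIf{sending}
    \State If $\chi_t(S_k)=1$, play the post of $j_t$. Otherwise play own post.
    \State Count successes on own post. Stop sending at $6mn_k$.
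  \Else
    \State Draw an $m$-set $U$ with marginals $u_t$. Take a bijection $S_k\to U$ that fixes $S_k\cap U$ pointwise and depends only on the two sets. Play the image $i$ of own seat in $S_k$.
    \State Set $\hat\ell_{t,i}=(1-Y_t^0)/p_{t,i}$, and set the other coordinates to zero.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Lead and Ring: follower $j$, who holds a set $S^j$, in block $k$}\label{alg:follow}
\begin{algorithmic}[1]
\State If this is the first block since joining, or the first block of an epoch, set $S^j=\bot$.
\State Be \emph{awake} if $S^j=\bot$, or if in block $k-1$ a set was decoded, or listening was unfinished, or the block was not cleared. If awake, start \emph{listening} with no records.
\For{each round $t$ of the block}
  \If{$t$ is a work round and listening}
    \State Play own post. If $j_t=j$ and the play is a success, \emph{record} $t$.
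    \State At the $n_k$-th record, stop listening. If exactly one $m$-set $S$ has $\chi_s(S)=0$ for all $n_k$ records $s$, \emph{decode} it and set $S^j=S$.
  \Else
    \State Play own seat in $S^j$ (in $\{1,\dots,m\}$ if $S^j=\bot$).
  \EndIf
\EndFor
\State Consider the first $n_k$ successes of the block in signal rounds with $j_t=j$, or all of them if there are fewer. The block is \emph{cleared} if one of them has $b_t=1$.
\end{algorithmic}
\end{algorithm}

The reasoning behind the algorithm is as follows. The followers rotate through $S_k$ and leave one random seat to the leader. The leader may take that seat or any arm outside $S_k$ without colliding. By~\eqref{eq:split}, this freedom is enough to correct the staleness of $y_k$, so the team plays $x_t$ on average in every round. Blocking thus adds nothing to the variance of the learner, and we avoid the rate $T^{2/3}$. Near a vertex of $\cP$ the plan is the vertex itself. The leader then does all the exploring and sees all of its outcomes, which is why the main term of~\eqref{eq:sto} has no factor of $m$.

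A success proves that nobody else was on the arm. A follower that succeeds where a ringing leader would have hit it therefore learns, at no cost, that no switch is coming. Without such a proof it wakes up and listens. Sending, ringing and listening all stop at a count of observed successes, and these counts cap their costs.

Several ingredients come from earlier work. The split into slow and fast players is from~\cite{blps}, and learning by the leader alone appears in~\cite{alatur,dpe}. The regularizer is a variant of the one in~\cite{zlw}. Messages made of random parity checks, and the charging of their cost to the available reward instead of the elapsed time, are from~\cite{gan}.

\section{Proofs}

We first collect the tools. We then bound the regret of the learner, the cost of one switch, and the number of switches.

\subsection{Technical Preliminaries}

In an \emph{ideal game}, the variables supplied by the seed are truly random. Whether a player joins at the start of a block is determined by the past, and no follower joins after the leader. A player who has not joined plays fresh uniform arms. Let
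\[
  W_0=\E\sum_{t\text{ before the leader joins}}\min\{G_t,m\}.
\]

\begin{lemma}\label{lem:start}
There are a start-up that uses only private randomness, and an ideal game, such that on every reward sequence the expected total reward of the algorithm is at least that of the ideal game minus $4$. In this ideal game $W_0=\cO(mK^3\log^2T+m\sqrt T)$. Under~\eqref{eq:sc},
\[
  W_0\lesssim\log(K/\Dm)\log T+1/\Dm+\sqrt{C/\Dm}\,\log T .
\]
\end{lemma}

The proof is deferred to Appendix~\ref{app}. In the rest of this section we analyze the ideal game. Unless stated otherwise, $\E_t$ conditions on the entire reward sequence and on everything that happened before round $t$, including the sets drawn at the start of its block.

\begin{lemma}\label{lem:mart}
Let $X_t,Z_t\in\{0,1\}$ be adapted to a filtration, and let $\E_t$ denote expectation given the past in that filtration.
\begin{enumerate}[label=(\alph*)]
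\item If $\E_tX_t\ge w_t$ with $w_t$ predictable, then $\exp\big(\sum_{s\le t}(w_s/2-X_s)\big)$ is a supermartingale.
\item If $\E_tX_t\ge\E_tZ_t/q$, then $(1+\frac1{4q})^{\sum_{s\le t}Z_s}(\frac34)^{\sum_{s\le t}X_s}$ is a supermartingale. For $q=m$, the probability that $\sum Z_s$ reaches $6mn$ while $\sum X_s<n$ is at most $e^{-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $\E_te^{-X_t}=1-(1-1/e)\E_tX_t\le e^{-w_t/2}$. For (b), $(1+\frac Z{4q})(1-\frac X4)\le1+\frac Z{4q}-\frac X4$. The last claim follows from Ville's inequality, since $6m\log(1+\frac1{4m})\ge\frac43\ge1+\log\frac43$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
If $\|z-\one_S\|_\infty\le2\alpha/3$, then $\|x-\one_S\|_\infty\le\alpha$ because $\rho\le\alpha/3$. This is~\eqref{eq:adm} for $y=\one_S$. In general, put
\[
  y_i^+=\min\Big\{1,\frac{(z_i-\rho)_+}{1-\alpha}\Big\},\qquad
  y_i^-=1-\min\Big\{1,\frac{(1-z_i-\rho)_+}{1-\alpha}\Big\}.
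\]
Any $y$ with $y^-\le y\le y^+$ satisfies~\eqref{eq:adm}. The two fractions sum to at least $1$, since $2\rho\le\alpha$, so $y^-\le y^+$. Let $d$ be the number of indices with $y_i^+=1$. If $d<m$, the other coordinates of $y^+$ sum to at least $(m-d-K\rho)/(1-\alpha)\ge m-d$. Hence $\sum_iy_i^+\ge m$ in all cases. The same argument for $\one-z$, whose coordinates sum to $K-m$, gives $\sum_iy_i^-\le m$. So the segment from $y^-$ to $y^+$ meets $\cP$.
\end{proof}

\subsection{The learner}

Let $h=1/f''$. Then
\[
  f'(v)=-\frac2{\sqrt v}+\gamma\log\frac v{1-v},\qquad
  h(v)\le\min\Big\{v^{3/2},\frac{v(1-v)}\gamma\Big\}.
\]
The minimizer $x$ of $\ip Lx+\beta\psi(x)$ over $\cP$ lies in $(0,1)^K$, and $L_i+\beta f'(x_i)$ does not depend on $i$. Differentiating this relation, with $h_i=h(x_i)$, gives
\begin{equation}\label{eq:diff}
  dx_i=\frac1\beta\sum_{l}\Big(\frac{h_i}{\sum_{l'}h_{l'}}-\one\{i=l\}\Big)h_l\big(dL_l+f'(x_l)\,d\beta\big).
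\end{equation}
In particular, raising $L_i$ decreases $x_i$ at rate at most $h_i/\beta$, and no other coordinate moves faster.

\begin{lemma}\label{lem:move}
For $t$ in block $k$ or $k+1$ we have $\|x_t-x_{k^2}\|_\infty\le\rho$. For all $t$ and $i$ we have $u_t\in\cP$ and $p_{t,i}\ge x_{t,i}/(4m)$.
\end{lemma}
\begin{proof}
We use induction on $t$. Pass from $x_s$ to $x_{s+1}$, for $s<t$, by first adding $\hat\ell_s$ and then raising $\beta$. By induction, $\hat\ell_s$ has at most one nonzero coordinate $i$, of size at most $4m/x_{s,i}$. While it is added, $h_i\le x_{s,i}/\gamma$. So every coordinate moves by at most $4m/(\gamma\sqrt s)$, and over two blocks these moves sum to at most $24m/\gamma$.

Next, every $x\in\cP$ satisfies
\[
  \sum_lh_l|f'(x_l)|\le\sum_l\big(2x_l+H(x_l)\big)\le2m+m\log(eK/m)\le4m\log K .
\]
Over two blocks $\beta$ grows by at most $2$, and $\beta\ge\gamma\log K$. By~\eqref{eq:diff}, raising $\beta$ moves each coordinate by at most $8m/\gamma$. The total is $32m/\gamma=\rho$, which proves the first claim.

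Hence $x_t$ and the plan $y$ of its block satisfy~\eqref{eq:adm}. This gives $p_{t,i}\ge x_{t,i}(1-\frac{1-2\alpha}{1-\alpha})\ge\alpha x_{t,i}$, and $2\alpha(1-u_{t,i})=1-x_{t,i}-(1-2\alpha)(1-y_i)\ge0$. Finally $\sum_iu_{t,i}=m$ by~\eqref{eq:split}.
\end{proof}

Fix a comparator $\Ss$. It is arbitrary for now. Write
\[
  \xs=\one_{\Ss},\qquad D_t=\sum_{i\notin\Ss}x_{t,i}=\sum_{i\in\Ss}(1-x_{t,i}),\qquad V=\E\sum_t\ip{g_t}{\xs-x_t}.
\]
Since $D_t\ge\|x_t-\xs\|_\infty$, Lemmas~\ref{lem:plan} and~\ref{lem:move} give the implication on which the count of switches rests:
\begin{equation}\label{eq:far}
  S_k\ne\Ss\ \Longrightarrow\ y_k\ne\xs\ \Longrightarrow\ D_t\ge\frac{2\alpha}3-\rho\ge\frac1{12m}\quad\text{throughout blocks $k-1$ and $k$.}
\end{equation}

Call a round of block $k$ \emph{clean} if, at its start, the leader has joined and is not sending, no follower is listening, and all followers hold $S_k$. The \emph{overhead} is
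\[
  W=\E\Big[\sum_{t\text{ not clean}}\min\{G_t,m\}+\sum_k\ \sum_{\substack{t\text{ in block }k\\ \text{clean, leader ringing}}}\frac{g_t(S_k)}{2m}\Big].
\]

\begin{lemma}\label{lem:learn}
The expected regret against $\Ss$ is at most $V+W$, and
\[
  V\le5\sum_t\sum_{i\notin\Ss}\E\sqrt{\frac{x_{t,i}}t}+3\gamma\sum_t\frac{\log(eKt)}{\sqrt t}\,\E D_t+\cO(m^5K^2\log^2K)+W .
\]
\end{lemma}
\begin{proof}
In a clean round without ringing there are no collisions. In a work round the leader's arm is uniform in $U$, so $p_{t,i}$ is the probability that the round is a work round and the leader plays $i$. The conditional expected reward of the team is therefore
\[
  \ip{g_t}{(1-2\alpha)\one_{S_k}+p_t}=\ip{g_t}{x_t}+(1-2\alpha)\ip{g_t}{\one_{S_k}-y_k}.
\]
Ringing forfeits two seats with probability $1/4$, which costs $g_t(S_k)/(2m)$. In any round the displayed quantity is at most $\min\{G_t,m\}$, so an unclean round falls short of it by no more than that. The last term has mean zero, because $S_k$ has marginals $y_k$ even given the whole reward sequence. Summing over all rounds proves the first claim.

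For each $t$ there is a vector $0\le g_t'\le g_t$ with $\E_t\ip{\hat\ell_t}{x_t-\xs}=\ip{g_t'}{\xs-x_t}$. Indeed, take $g_t'=0$ if the leader is sending or has not joined, and $g_t'=\one-\E_t\hat\ell_t$ otherwise. In clean rounds $g_t'=g_t$. Hence $V\le\E\sum_t\ip{\hat\ell_t}{x_t-\xs}+W$.

Let $\hat L_t=\sum_{s\le t}\hat\ell_s$, let $\beta_0=0$, and let $\Phi_t(L)=\min_{x\in\cP}\{\ip Lx+\beta_t(\psi(x)-\psi(\xs))\}$. We have $\Phi_T(\hat L_T)\le\ip{\hat L_T}{\xs}$, and we may evaluate $\Phi_{t-1}(\hat L_{t-1})$ at $x_t$ to bound it from above. Telescoping gives
\[
  \sum_t\ip{\hat\ell_t}{x_t-\xs}\le\sum_t\sigma_t+\sum_t(\beta_t-\beta_{t-1})\big(\psi(\xs)-\psi(x_t)\big),
\]
where $\sigma_t=\ip{\hat\ell_t}{x_t}-\Phi_t(\hat L_t)+\Phi_t(\hat L_{t-1})$.

\emph{Stability.} Suppose $\hat\ell_{t,i}>0$, and let $x(s)$ be the minimizer after adding $s$ to coordinate $i$. Then $\sigma_t=\int_0^{\hat\ell_{t,i}}(x_{t,i}-x_i(s))\,ds$. Along this path
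\[
  h(x_i(s))\le\bar h_i:=\min\{x_{t,i}^{3/2},\,4x_{t,i}(1-x_{t,i})/\gamma\}.
\]
This follows from $x_i(s)\le x_{t,i}$, except for the second bound when $x_{t,i}\ge1/2$. In that case $\hat\ell_{t,i}\le8m$ and $\log(1-x_i(s))$ grows at rate at most $1/\gamma$, so $1-x_i(s)\le2(1-x_{t,i})$, which suffices. Therefore
\[
  \E_t\sigma_t\le\frac1{2\sqrt t}\sum_i\frac{\bar h_i}{p_{t,i}},\qquad
  \frac{\bar h_i}{p_{t,i}}\le\frac{16m(1-x_{t,i})}\gamma\le\frac{1-x_{t,i}}K .
\]
If $y_k=\xs$, then $p_{t,i}=x_{t,i}$ for $i\notin\Ss$, so the sum is at most $\sum_{i\notin\Ss}\sqrt{x_{t,i}}+D_t$. Otherwise the sum is at most $1\le12mD_t$, by~\eqref{eq:far}.

\emph{Penalty.} The numbers $v_i=|x_{t,i}-\xs_i|$ sum to $2D_t$, and $H(x_{t,i})=H(v_i)\le v_i\log(e/v_i)$. By concavity,
\[
  \sum_iH(x_{t,i})\le2D_t\log\frac{eK}{2D_t}\le2D_t\log(eKt)+\frac1t .
\]
So $\psi(\xs)-\psi(x_t)\le4\sum_{i\notin\Ss}\sqrt{x_{t,i}}+2\gamma D_t\log(eKt)+\gamma/t$. Also $\beta_t-\beta_{t-1}\le1/\sqrt t$, except for an extra $\gamma\log K$ at $t=1$, which contributes $\cO(m\gamma^2\log^2K)$. Adding the stability and penalty terms completes the proof.
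\end{proof}

\subsection{The cost of a switch}

Call a block \emph{busy} if the leader has joined and, in that block, the leader sends or rings or some follower is awake. Put $\Lambda_k=64m^2Kn_k$.

\begin{lemma}\label{lem:cost}
$W\le W_0+\sum_k\Lambda_k\,\bP(\text{block $k$ is busy})+\cO(1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: failures are rare.} For a block $k$ and a follower $j$, with $n=n_k$, we define three \emph{failures}.
\begin{enumerate}[label=(F\arabic*)]
\item Follower $j$ collects $n$ records, and some $m$-set that the leader does not send in this block has parity $0$ on all of them.
\item The leader's sending count reaches $6mn$ while $j$ is awake and has fewer than $n$ records.
\item The leader's ringing count reaches $6mn$, all followers hold $S_k$ in the counted rounds, and $j$ has so far had fewer than $n$ successes in signal rounds of the block with $j_t=j$.
\end{enumerate}
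Whether $t$ is recorded depends on $a_t$ only through the parity of the set being sent, if there is one. The parities of two distinct $m$-sets are independent fair bits. So (F1) has probability at most $K^m2^{-n}$.

Suppose the leader sends and $j$ listens. Posts are distinct, uniform and independent of seats. Let $\tilde G_t$ be the conditional expected total reward of the arms on which no follower is seated in a work round. Then the leader's count increases with probability $\tilde G_t/(4K)$, and $j$ records with probability $\tilde G_t/(4K(m-1))$. Suppose instead that the leader rings without sending and all followers hold $S_k$. Then the two counts in (F3) increase with probabilities $g_t(S_k)/(4m)$ and $g_t(S_k)/(4m(m-1))$. Applying Lemma~\ref{lem:mart}(b) to such rounds, (F2) and (F3) each have probability at most $e^{-n}$.

Let $R_e=2^{2^{e+1}}$. Epoch $e$ has at most $R_e$ blocks and $R_e^2$ rounds, and in it $2^{-n}\le K^{-m-2}R_e^{-4}$. Hence
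\begin{equation}\label{eq:fail}
  \bP(\text{some failure in epoch }e)\le3/(KR_e^3).
\end{equation}
Epochs with a failure thus contribute $\cO(\sum_e1/R_e)=\cO(1)$ to $W$.

\emph{Step 2: agreement.} Fix an epoch without failures. We claim that each of its blocks $k$ in which the leader has joined has the following two properties.
\begin{enumerate}[label=(\roman*)]
\item If a follower does not hold $S_k$ at the start of the block, then it is awake and the leader sends.
\item Whenever the leader is not sending, all followers hold $S_k$.
\end{enumerate}
First, (i) implies (ii). Without (F1), no set other than $S_k$ is decoded. Without (F2), if the leader sends in the block, then no follower listens past the end of the sending. All records then have $\chi_t(S_k)=0$, so a follower that finishes listening decodes $S_k$. In particular, a follower that starts the block without $S_k$ either decodes $S_k$, or is still listening at the end while the leader is still sending.

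Property (i) holds in the first block under consideration. There the leader sends, and all followers hold $\bot$, because decoding before the leader joins would be (F1).

Now assume (i) for block $k$. If $S_{k+1}=S_k$, the dichotomy above gives (i) for block $k+1$. If $S_{k+1}\ne S_k$, the leader sends in block $k+1$, and we show that every follower $j$ is awake then. If $j$ started block $k$ without $S_k$, this again follows from the dichotomy. Otherwise $j$ held $S_k$ throughout block $k$. While the leader rang, it hit $j$ in every signal round with $j_t=j$ and $b_t=1$. If the ringing stopped, $j$ already had its first $n$ successes, by (ii) and the absence of (F3). So $j$ did not clear block $k$, and the claim follows.

\emph{Step 3: the counters cap the cost.} By (ii), it remains to pay for sending, listening and ringing after the leader joins. In a work round, a player who is not on a post occupies any given arm with probability at most $1/m$, independently of the posts. So each arm is free of such players with probability at least $1/m$. It follows that a listening follower records with probability at least $G_t/(4m^2K)$, and a sending leader increases its count with probability at least $G_t/(4mK)$.

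Let $\Gamma_k$ be the sum of $G_t$ over the rounds of block $k$ in which someone sends or listens. These activities all begin with the block, so $\Gamma_k$ is the largest of the corresponding sums $\Gamma^j$ for the individual players. Condition on the start of the block. Lemma~\ref{lem:mart}(a) gives $\E\exp(\Gamma^j/(8m^2K))\le e^n$ for a follower, and $\E\exp(\Gamma^0/(8mK))\le e^{6mn}$ for the leader. By Jensen's inequality, $\E\exp(\Gamma_k/(8m^2K))\le me^{6n}\le e^{7n}$. Thus, given the start of the block,
\begin{equation}\label{eq:mass}
  \E\Gamma_k\le56m^2Kn_k,\qquad\bP(\Gamma_k\ge\Lambda_k)\le e^{-n_k}.
\end{equation}
The cost of a clean ringing round is twice the probability that the ringing count increases, so ringing costs at most $12mn_k$ in expectation. Whether a block is busy is determined at its start, and $56m^2Kn_k+12mn_k\le\Lambda_k$.
\end{proof}

\subsection{The number of switches}

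The next lemma is our counterpart of the bound on the number of switches in~\cite{amir}. Besides true switches, it has to count the false alarms caused by a lack of reward. Call a block other than the last one \emph{thin} if the sum of $g_t(\Ss)$ over its rounds is less than $\Lambda_k$.

\begin{lemma}\label{lem:switch}
\[
  \sum_k\Lambda_k\,\bP(\text{block $k$ is busy})\lesssim\log T+\sum_t\frac{\log(eKt)}{\sqrt t}\,\E D_t+\sum_kn_k\,\bP(\text{block $k$ is thin}).
\]
Under~\eqref{eq:sc}, the last sum is $\lesssim\log^2(K/\Dm)/\Dm+\sqrt{C/\Dm}\,\log T$.
\end{lemma}
\begin{proof}
We use $n_k\le n_{k+1}\le2n_k$ throughout. The last block, the first two blocks of each epoch, and the leader's first two blocks contribute $\lesssim\log T$ in total. By~\eqref{eq:fail}, blocks in epochs with a failure contribute $\lesssim1$. Blocks $k$ for which $k-2$ or $k-1$ is thin are covered by the last sum.

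Consider next the blocks $k$ for which one of $S_{k-2},\dots,S_{k+1}$ differs from $\Ss$. Every switch falls in this case. For $2\le l\le\sqrt T$, block $l-1$ has $2l-1$ rounds, and each of them satisfies $\sqrt t\le2l-1$. So~\eqref{eq:far} gives
\[
  \one\{y_l\ne\xs\}\le12m\sum_{t\text{ in block }l-1}\frac{D_t}{\sqrt t}.
\]
Since $y_1=y_2$, these blocks are covered by the middle sum.

In the remaining case, the leader does not ring in block $k-1$ or $k$. Suppose that nobody is still sending or listening at the end of block $k-2$ or of block $k-1$. These blocks are not thin, so by~\eqref{eq:mass} this excludes probability at most $2e^{-n_k}$. Then the leader does not send in block $k-1$ or $k$. Hence nobody decodes in block $k-1$, and all followers hold $\Ss$ throughout it. Block $k$ can now be busy only if some follower $j$ fails to clear block $k-1$.

While all followers hold $\Ss$ and there is no ringing, $j$ succeeds in a signal round with $j_t=j$ with probability at least $g_t(\Ss)/(2m^2)$, independently of $b_t$. To fail, it needs either $n_k$ initial successes with $b_t=0$, or no success at all with $b_t=1$. This has probability at most $2^{-n_k}+\exp(-\Lambda_k/(4m^2))$. So the remaining case contributes at most $\sum_k4m\Lambda_k2^{-n_k}\lesssim1$.

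For the second claim, fix $i\in\Ss$ and let $C_k$ be the sum of $c_t$ over block $k$. By~\eqref{eq:sc}, $\E[g_{t,i}\mid g_1,\dots,g_{t-1}]\ge\Dm-c_t$. Apply Lemma~\ref{lem:mart}(a) in the filtration of the rewards to get
\[
  \bP(\text{block $k$ is thin})\le\bP(C_k\ge k\Dm)+\min\{1,\exp(\Lambda_k-k\Dm/2)\}.
\]
Markov's inequality for $k>\sqrt{C/\Dm}$ shows that $\sum_k\bP(C_k\ge k\Dm)\le2\sqrt{C/\Dm}$. The second term is at most $e^{-k\Dm/4}$ once $k$ exceeds a threshold that is $\lesssim\log(K/\Dm)/\Dm$. Multiplying by $n_k$ and summing gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:start} it suffices to treat the ideal game.

In the adversarial regime, let $\Ss$ attain the maximum in $\Reg$. We have $D_t\le m$ and $\sum_i\sqrt{x_{t,i}}\le\sqrt{mK}$. There are at most $\sqrt T$ blocks, each with $\Lambda_k=\cO(m^3K\log T)$. Lemmas~\ref{lem:start}, \ref{lem:learn} and~\ref{lem:cost} give
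\[
  \Reg=\cO\big(m^3K\sqrt T\log T+mK^3\log^2T+m^5K^2\log^2K\big).
\]
The last term can be dropped, because $\Reg\le mT$ and $\min\{mT,m^5K^2\log^2K\}\le m^3K\sqrt T\log K$. This proves~\eqref{eq:adv}.

Now assume~\eqref{eq:sc}, and let $\Ss$ be the set in that condition. Lemmas~\ref{lem:start} and \ref{lem:learn}--\ref{lem:switch} give $V\le V+W\le F$, where
\[
  F=5\sum_t\sum_{i\notin\Ss}\E\sqrt{\frac{x_{t,i}}t}+Q\sum_t\frac{\log(eKt)}{\sqrt t}\,\E D_t+B .
\]
Here $Q=\mathrm{poly}(K)$, and $B$ is a quantity of the form of the second term of~\eqref{eq:sto}.

The same $F$ bounds the regret against any other $m$-set $S$, which matters when $C>0$. To see this, repeat the proof of Lemma~\ref{lem:learn} with $\one_S$ as the comparator. The terms $\sigma_t$ and $W$ do not involve the comparator, and $\psi(\one_S)=\psi(\xs)$, so all of them can still be bounded in terms of $\Ss$. Hence $\Reg\le F$ in the ideal game.

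Let $A=\sum_t\sum_{i\notin\Ss}\Delta_i\E x_{t,i}$, so that $A\ge\Dm\sum_t\E D_t$. The point $x_t$ is determined by $g_1,\dots,g_{t-1}$ and the players' randomness. Therefore~\eqref{eq:sc} gives $V\ge A-mC$. We finish with the self-bounding argument of~\cite{wl,zs}, in two cases.

If $A\ge2mC$, then $A\le2V\le2F$. Hence $F\le2F-A/2$, and so
\[
  F\le\sum_t\sum_{i\notin\Ss}\E\Big[10\sqrt{\frac{x_{t,i}}t}-\frac{\Delta_i}4x_{t,i}\Big]
  +\sum_t\Big(\frac{2Q\log(eKt)}{\sqrt t}-\frac\Dm4\Big)\E D_t+2B .
\]
Each term of the first sum is at most $100/(\Delta_it)$. A term of the second sum can be positive only if $\sqrt t\lesssim\log(K/\Dm)/\Dm$. As $D_t\le m$, that sum is $\lesssim\log^2(K/\Dm)/\Dm$.

If $A<2mC$, then $D:=\sum_t\E D_t\le2mC/\Dm$. By Cauchy--Schwarz, the double sum in $F$ is at most $\sqrt{KD(1+\log T)}$. Splitting at $t=D/m$ gives $\sum_t\E D_t/\sqrt t\le3\sqrt{mD}$. So $F-B\lesssim\sqrt{C/\Dm}\,\log T$.

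In both cases~\eqref{eq:sto} follows. \qed

\section{Discussion}

We have shown that decentralized players need not know whether their environment is stochastic or adversarial, even when they cannot detect collisions and share no randomness. The same accounting of switches as in~\cite{amir} gives better rates here than in the switching cost problem, because one free player is enough both to explore and to correct the others.

Our result concerns regret only. The start-up uses a fixed table whose existence we prove by the probabilistic method, and whose size is not polynomial. Two questions remain.

\begin{problem}
Can regret $\cO(\sqrt{mKT})$ in the adversarial regime be combined with logarithmic regret under~\eqref{eq:sc}, and can this be done in polynomial time?
\end{problem}

\begin{problem}
Must a best-of-both-worlds algorithm pay a term of order $\log T$ for coordination? In our analysis, the factor $\log(K/\Dm)$ in front of $\log T$ comes only from the start-up.
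\end{problem}

\begin{thebibliography}{99}\small
\bibitem{ahlswede} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 1978.
\bibitem{alatur} P.~Alatur, K.~Y. Levy, and A.~Krause. Multi-player bandits: The adversarial case. \emph{JMLR}, 2020.
\bibitem{amir} I.~Amir, G.~Azov, T.~Koren, and R.~Livni. Better best of both worlds bounds for bandits with switching costs. \emph{NeurIPS}, 2022.
\bibitem{avw} V.~Anantharam, P.~Varaiya, and J.~Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. \emph{IEEE Trans. Automatic Control}, 1987.
\bibitem{abl} J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Math. Oper. Res.}, 2014.
\bibitem{sic} E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
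\bibitem{blps} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. \emph{COLT}, 2020.
\bibitem{bs} S.~Bubeck and A.~Slivkins. The best of both worlds: Stochastic and adversarial bandits. \emph{COLT}, 2012.
\bibitem{cn} I.~Csisz\'ar and P.~Narayan. The capacity of the arbitrarily varying channel revisited: Positivity, constraints. \emph{IEEE Trans. Inf. Theory}, 1988.
\bibitem{dekel} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.
\bibitem{gan} C.~Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
\bibitem{huang} W.~Huang, R.~Combes, and C.~Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. \emph{COLT}, 2022. arXiv:2103.13059.
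\bibitem{liu} K.~Liu and Q.~Zhao. Distributed learning in multi-armed bandit with multiple players. \emph{IEEE Trans. Signal Processing}, 2010.
\bibitem{lugosi} G.~Lugosi and A.~Mehrabian. Multiplayer bandits without observing collision information. \emph{Math. Oper. Res.}, 2022.
\bibitem{newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 1991.
\bibitem{dpe} A.~Proutiere and P.-A. Wang. An optimal algorithm for multiplayer multi-armed bandits. arXiv:1909.13079, 2019.
\bibitem{rosenski} J.~Rosenski, O.~Shamir, and L.~Szlak. Multi-player bandits: A musical chairs approach. \emph{ICML}, 2016.
\bibitem{rouyer} C.~Rouyer, Y.~Seldin, and N.~Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. \emph{ICML}, 2021.
\bibitem{shi} C.~Shi and C.~Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. arXiv:2011.01090, 2020.
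\bibitem{wl} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem{zlw} J.~Zimmert, H.~Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. \emph{ICML}, 2019.
\bibitem{zs} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:start}}\label{app}

As in~\cite{ahlswede,newman,blps,gan}, the seed is a private index into a fixed table, and the adversary may know the table. The difficulty is that the adversary can imitate a leader by setting rewards to zero. Each follower therefore announces a private tag, and accepts only a message that contains its tag. Narrowing the followers' private indices to a short list is an idea from~\cite{gan}, where the start-up is allowed a cost of order $\sqrt T$. Our treatment of false codewords is in the spirit of~\cite{cn}.

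\paragraph{The table.}
Let $M=T^c$ for a sufficiently large integer constant $c$, and put
\[
  n=\lceil32K\log M\rceil,\qquad L(\tau)=\lceil2K\log(eK(1+\tau/n))\rceil,\qquad L_{\max}=L(T).
\]
Then $L(\tau)\ge6$ and $2L_{\max}+1\le n$. A \emph{message} of size $L\in\{6,\dots,L_{\max}\}$ is a triple $w=(L,J,\cL)$ with $J\in[M]$, $\cL\subseteq[M]$ and $|\cL|\le L$. A \emph{label} is a pair $(w,r)$ with $r\in[M]$. There are at most $M^{2L}$ labels of size $L$, and at most $M^n$ messages in all.

A \emph{codeword} is an element of $[K]^T$. The table contains $M$ realizations $\omega^1,\dots,\omega^M$ of the shared variables for all $T$ rounds. It also contains a \emph{book} of $M$ codewords indexed by tags $\nu\in[M]$, and for each message $w$ a book of $M$ codewords indexed by the labels $(w,r)$.

\paragraph{The start-up.}
Each player $j$ draws a private uniform sequence $v_j\in[K]^T$. Successes are counted from round $1$.
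\begin{itemize}[leftmargin=*]
\item The leader plays $v_0$ until its $n$-th success, in round $\tau$. If there is none, we put $\tau=T$. It lets $\cL$ be the set of tags whose codewords differ from its arm in all $n$ successful rounds. It draws $J,r\in[M]$ uniformly, sets $L=L(\tau)$ and $w=(L,J,\cL)$, and plays the codeword of $(w,r)$. It joins, using $\omega^J$, at the first block that starts after its $8Ln$-th success.
\item Follower $j$ draws a uniform tag $\nu_j$. It plays the codeword of $\nu_j$ until its $2n$-th success, and then plays $v_j$. For $L'=6,\dots,L_{\max}$, at its $(4+L')n$-th success it looks for a \emph{candidate}. This is a label of size $L'$ whose list contains $\nu_j$, and whose codeword differs from the follower's arm in its last $L'n$ successful rounds. It accepts the first candidate it finds, with size $L'$ and index $J'$, say. It joins, using $\omega^{J'}$, at the first block that starts after its $4L'n$-th success.
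\end{itemize}

In the \emph{assisted game}, the followers skip the search and are given the true $(L,J)$ after round $\tau$. Each joins at the first block that starts after both $\tau$ and its $4Ln$-th success, or together with the leader if that is earlier. Our ideal game is the assisted game in which the $m$ codewords in use are replaced by independent uniform sequences, and $\omega^J$ is replaced by truly random variables.

Let $N_j(t)$ be the number of successes of player $j$ up to round $t$. Let $\cE$ be the event that, for all rounds $t$ and all players $j,j'$ who have not joined in round $t$,
\[
  N_j(t)\ge2n\ \Longrightarrow\ N_{j'}(t)>N_j(t)/2 .
\]
In the ideal game, two players who have not joined have the same conditional probability of success. A violation makes $(5/4)^{N_j}(3/4)^{N_{j'}}\ge1.08^{2n}$. By Lemma~\ref{lem:mart}(b) with $q=1$, the ideal game therefore has
\begin{equation}\label{eq:timing}
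  \bP(\cE^c)\le m^2\,1.08^{-2n}\le1/(mT).
\end{equation}

Fix the rewards, the $m$ codewords in use, the sequences $v_j$, and the shared variables. Let $\varphi\in[0,1]$ be the expectation of $\one\{\cE\}\cdot(\text{total reward})/(mT)$ in the assisted game, over the leader's remaining randomness. As a function of these arguments, $\varphi$ does not depend on the table.

\paragraph{A good table exists.}
A \emph{sample} is a set of pairs $(t,i)$ with distinct rounds. A codeword \emph{hits} $(t,i)$ if its $t$-th entry is $i$. Given a sample of size $L'n$, a label of size $L'$ is \emph{light} if it hits fewer than $L'n/(2K)$ of its pairs. One label \emph{covers} another if it hits every pair of the sample that the other hits. We need the following properties, for all $\tau\le T$ and all sizes $L'$.
\begin{enumerate}[label=(T\arabic*)]
\item For each sample of size $n$ within the first $\tau$ rounds, fewer than $L(\tau)$ tags hit none of its pairs. In particular, the leader's message is well defined.
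\item For each sample of size $L'n$, fewer than $n$ labels of size $L'$ are light.
\item For each sample of size $L'n$ and each message $w$, there are fewer than $2n$ values of $r$ for which $(w,r)$ covers a different label of size $L'$ that is not light.
\item Fix all arguments of $\varphi$ except one codeword. The average of $\varphi$ over any book is within $\varepsilon=1/(m^2T)$ of its mean under a uniform codeword. The same holds for the shared variables and the average over $\omega^1,\dots,\omega^M$.
\end{enumerate}
Draw all entries of the table independently and uniformly. With $L=L(\tau)$, property (T1) fails with probability at most $(eK\tau/n)^nM^Le^{-nL/K}\le M^{-L}$.

There are at most $M^{L'n}$ samples of size $L'n$. By Chernoff's bound, a label is light with probability at most $e^{-L'n/(8K)}\le M^{-4L'}$. So (T2) fails with probability at most $M^{L'n}(M^{2L'}M^{-4L'})^n=M^{-L'n}$.

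For (T3), reveal all the other books, and then the book of $w$ in increasing order of $r$. A new codeword covers an already revealed label of size $L'$ that is not light with conditional probability at most $M^{2L'}K^{-L'n/(2K)}\le M^{-2L'}$. This happens $n$ or more times with probability at most $M^{n-2L'n}$. The same holds for the decreasing order, and every value of $r$ counted in (T3) is counted in one of the two orders. A union bound over samples and messages leaves probability at most $2M^{-(L'-2)n}$.

Property (T4) consists of $\exp(\cO(T^3+n\log M))$ conditions. By Hoeffding's inequality, each fails with probability at most $2\exp(-2T^{c-6})$. For large $c$, all these failure probabilities sum to less than $1$. We fix a table that satisfies (T1)--(T4).

\paragraph{From the real game to the assisted game.}
Fix the rewards and run the assisted game. On $\cE$, events occur in the following order.
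\begin{itemize}[leftmargin=*]
\item The leader has $n$ successes before any follower has $2n$. So the followers play their codewords up to round $\tau$, and $\nu_j\in\cL$ for every $j$.
\item When a follower has $4n$ successes, all followers have moved on to their private sequences, and the leader has moved on to its codeword.
\item Before anyone joins, everyone has more than $2Ln\ge(4+L)n$ successes.
\item Every follower has $4Ln$ successes before the leader has $8Ln$.
\end{itemize}
So a follower that reaches its $(4+L)n$-th success finds the true label as a candidate, and no follower is forced to join with the leader. On $\cE$, the real game therefore coincides with the assisted game unless some follower $j$ has a false candidate of some size $L'\le L$.

Call $(t,v_{j,t})$ a \emph{probe} of $j$ if that arm has reward $1$ and differs from $v_{j',t}$ for all other followers $j'$. Let $\Sigma(j,s,L')$ be the sample of the first $L'n$ probes of $j$ after round $s$, if there are that many. It depends only on the rewards and the followers' private sequences. Now let $s$ be the round of the $4n$-th success of $j$. From then until its test of size $L'$, the successes of $j$ are exactly the probes that the true label does not hit. So $\Sigma(j,s,L')$ is complete by the time of the test, and on this sample the true label covers every candidate of size $L'$.

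We take a union bound over the at most $mTL_{\max}$ triples $(j,s,L')$. For a fixed triple, $\nu_j$ is independent of the sample. By (T2), it lies in the list of a light label with probability at most $nL_{\max}/M$. Also, $r$ is independent of the sample and of $w$. By (T3), the true label covers a different label that is not light with probability at most $2n/M$. For large $c$, the probability that $\cE$ holds and there is a false candidate is thus at most $1/(mT)$. Hence the expected reward in the real game is at least $mT\,\E\varphi-1$.

\paragraph{From the assisted game to the ideal game.}
The index $r$ is independent of $w$ and of all arguments of $\varphi$ other than the leader's codeword. By (T4), replacing that codeword by a uniform one changes $\E\varphi$ by at most $\varepsilon$. After this replacement all the arguments are independent. We then replace the followers' codewords and $\omega^J$ one at a time. In total $mT\,\E\varphi$ changes by at most $mT(m+1)\varepsilon\le2$. Removing the indicator of $\cE$ costs at most $1$ more, by~\eqref{eq:timing}. This proves the first claim of the lemma.

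\paragraph{The cost of the start-up.}
Consider the ideal game before the leader joins. The leader's arm is uniform, and each follower occupies any given arm with probability at most $1/m$. So the leader succeeds with probability at least $G_t/(mK)$. Let $\tau'$ be the round of its $8Ln$-th success, or $T$ if there is none. Then
\begin{equation}\label{eq:wald}
  \E\sum_{t\le\tau}G_t\le mKn,\qquad\E\sum_{t\le\tau'}G_t\le8mKn\,\E L .
\end{equation}
At most $2\sqrt{\tau'}$ further rounds pass before the leader joins, so
\[
  W_0\le8mKn\,\E L+2m\,\E\sqrt{\tau'} .
\]
Since $n$ and $L$ are both $\cO(K\log T)$, this is $\cO(mK^3\log^2T+m\sqrt T)$.

Under~\eqref{eq:sc} we have $\E[G_t\mid g_1,\dots,g_{t-1}]\ge m(\Dm-c_t)$. Then~\eqref{eq:wald} gives
\[
  \E\tau\le\frac{Kn+C}\Dm,\qquad\E\tau'\le\frac{8Kn\,\E L+C}\Dm .
\]
By Jensen's inequality and $\log(1+C)\le\sqrt C$, we obtain $\E L\lesssim\log(K/\Dm)+\sqrt C$. By Jensen's inequality and AM--GM, $\E\sqrt{\tau'}\le4Kn\,\E L+1/\Dm+\sqrt{C/\Dm}$. Substituting these into the bound on $W_0$ completes the proof. \qed

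\end{document}
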